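# Optimal validation of solutions of complementarity problems: Slopes and derivatives

Claude

*Autonomous unpublished manuscript*

**Summary.** We study validation tests for nonlinear complementarity problems that are given a box, one function value, and an interval matrix enclosing the slopes or the derivatives of the function. Such a test is optimal if it succeeds exactly when these data force a solution to exist in the box. For slope enclosures whose entries all have positive width, we construct an optimal test and show that the problem it decides is PSPACE-complete. For derivative enclosures containing no matrix with a vanishing principal minor, we construct an optimal test and show that the problem is coNEXP-complete, which excludes polynomial time unconditionally. Both lower bounds persist for tests that are optimal only up to a fixed factor in the widths. Without the respective assumption on the enclosure, each problem is undecidable.

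*Mathematics Subject Classification (2020):* 65G20, 90C33, 68Q17

## 1 Introduction

The nonlinear complementarity problem (NCP) for a continuous function $f$ asks for a vector $y\in R^n$ with $y\ge0$, $f(y)\ge 0$ and $y^{\mathrm T}f(y)=0$. Equivalently,

$$\min(y,f(y))=0. \tag{1.1}$$

We call such a vector a *solution for $f$*.

A small residual in (1.1) does not prove that a solution exists. Alefeld, Chen and Potra [2], following [1,5], obtained computable existence proofs by applying a Krawczyk operator to a slope of (1.1). The version of their test given by Remark 3.1 of [2] uses only the following *data*:

- an interval $[x]\subset R^n$ and a point $x\in[x]$;
- the value $q=f(x)$;
- an interval matrix $[S]=[M-R,M+R]$ enclosing the slopes of $f$ at $x$.

The test is sufficient but not necessary. When it fails, one cannot tell whether the data are too weak or the test has made poor use of them. This paper determines what can be validated from such data, and at what cost.

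We assume that $[x]\subset R^n_+$ has nonempty interior, and put $m(y)=q+M(y-x)$. A continuous $f:[x]\to R^n$ is *slope-admissible* if $f(y)-q\in[S](y-x)$ for all $y$, that is,

$$|f(y)-m(y)|\le R|y-x|. \tag{1.2}$$

It is *derivative-admissible* if $f(x)=q$ and, for all $y,y'$,

$$|f(y)-f(y')-M(y-y')|\le R|y-y'|. \tag{1.3}$$

For continuously differentiable $f$, condition (1.3) says that $f'(y)\in[S]$ on $[x]$.

The data are *slope-conclusive*, respectively *derivative-conclusive*, if there is a solution in $[x]$ for every admissible function of that kind. A correct test that sees only the data can accept only conclusive data. We call it *optimal* if it accepts all of them.

The data are *thick* if every entry of $R$ is positive. They are *nondegenerate* if no matrix in $[S]$ has a vanishing principal minor. For rational data, we obtain the following classification of the problem of deciding conclusiveness.

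**Table 1.** Complexity of optimal validation

| $[S]$ encloses | Assumption | With the assumption | Without it |
|---|---|---|---|
| slopes | thick | PSPACE-complete | undecidable |
| derivatives | nondegenerate | coNEXP-complete | undecidable |

The two completeness results remain true for data that are both thick and nondegenerate. Both results in the second row remain true for diagonal $R$. In that case $f$ is an affine function plus a diagonal nonlinearity, as in the two examples of [2].

Systems of equations behave differently. If all matrices in $[S]$ are nonsingular, the two kinds of data guarantee a zero under the same condition: the solution set of an interval linear system must lie in $[x]$ (Proposition 2.1). That problem is in coNP. See [12] for the complexity of interval linear algebra.

Earlier work on complementarity problems gives sufficient tests, often for special classes such as H-matrices [4], or examines matrix classes under interval uncertainty [11]. For equations, existence theorems are compared with each other in [3].

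The completeness of the topological degree for robust existence goes back to Hopf and O'Neill [17], and is used algorithmically in [7]. Our slope test builds on this principle. It needs an additional argument, because only $f$ may be perturbed, not the whole map (1.1). Example 2.1 shows that the direct analogue of the degree criterion is false.

The closest complexity results are those of Franek and Krčál [6] on robust zeros of functions on explicitly given simplicial complexes. We deduce the undecidability for slopes from their theorem. PSPACE-completeness is also known for finding the equilibria selected by homotopy methods [8].

Our lower bounds are worst-case statements about tests that use the above data. They do not concern methods that obtain further information about $f$.

Sections 2 and 3 characterize conclusive data of the two kinds. Section 4 gives the algorithms and the matching lower bounds, and Sect. 5 proves undecidability.

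We write $N=\{1,\dots,n\}$, $e=(1,\dots,1)^{\mathrm T}$ and $z_\pm=\max(\pm z,0)$. Inequalities and absolute values are componentwise, and $\|\cdot\|$ is the maximum norm. The subvector of $y$ with indices in $\alpha\subset N$ is $y_\alpha$.

## 2 Conclusive slope data

We begin with a standard fixed point argument, which covers the cases where only affine functions matter.

**Proposition 2.1** *Suppose that $[S]$ consists of P matrices. Then the data are conclusive, in either sense, if and only if there is a solution in $[x]$ for each function $q+S(y-x)$, $S\in[S]$. The same holds for the equation $f(y)=0$ if $[S]$ consists of nonsingular matrices.*

*Proof.* These affine functions are derivative-admissible, and derivative-admissible functions are slope-admissible. This gives necessity.

Conversely, the solution $y(S)\in[x]$ of the affine problem is unique and continuous in $S$. For slope-admissible $f$, Kakutani's theorem gives a fixed point $S$ of

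$$S\mapsto\{S'\in[S]: f(y(S))=q+S'(y(S)-x)\}.$$

Then $y(S)$ solves the problem for $f$. □

For the rest of this section the data are thick, and "admissible" refers to (1.2). If $\min(x,q)=0$, the data are conclusive. Assume that this is not so.

We first make the tolerance in (1.2) positive at $x$. Put

$$r(y)=\max(R|y-x|,\eta e),\qquad \ell=m-r,\qquad u=m+r. \tag{2.1}$$

Choose $\eta>0$ so small that $\|\min(y,m(y))\|>\|r(y)\|$ wherever $r(y)\ne R|y-x|$. Such points satisfy $\|y-x\|<\eta/\min_{i,j}R_{ij}$, so a suitable $\eta$ can be computed in polynomial time.

None of these points is a solution for a function between $\ell$ and $u$. Truncating such a function to the bounds (1.2) changes it only at these points. We may therefore call $f$ admissible if $\ell\le f\le u$, without affecting conclusiveness. We call $f$ *strict* if $\ell<f<u$.

We use the normal map [19]

$$H_f(z)=f(z_+)-z_-,\qquad z\in\Omega=\{z:z_+\in[x]\}.$$

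Its zeros correspond to the solutions through $y=z_+$ and $z=y-f(y)$. Define

$$E=\{y\in[x]: y\text{ has at most one positive component}\},$$

$$Z=\{z\in\Omega:\ \ell(z_+)<z_-<u(z_+),\ z_+\notin E\}.$$

The set $Z$ is bounded and relatively open in $\Omega$. It has finitely many connected components, since it is defined by piecewise linear inequalities. A relatively open subset of $\Omega$ is *inner* if it does not meet $\partial\Omega$.

A strict function without a solution in $E$ is called *proper*. For proper $f$, all zeros of $H_f$ lie in $Z$. Hence the Brouwer degree

$$d(f,C)=\deg(H_f,C,0)$$

is defined for every inner component $C$ of $Z$.

More generally, let $f$ be admissible without a solution in $E$. Then $f_\varepsilon=m+(1-\varepsilon)(f-m)$ is proper whenever

$$0<\varepsilon\le1,\qquad \varepsilon\max_{[x]}\|r\|<\min_{y\in E}\|\min(y,f(y))\|, \tag{2.2}$$

where an empty minimum is $+\infty$. We put $d(f,C)=d(f_\varepsilon,C)$. By homotopy invariance, this does not depend on $\varepsilon$. By compactness, it is constant along homotopies of admissible functions without solutions in $E$.

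**Lemma 2.1** *Let $V$ be a connected, relatively open subset of a $k$-dimensional interval $Q$, $k\ge2$. Let $g:V\to R^k$ be continuous with compact zero set. Suppose that $V$ meets $\partial Q$, or else that $\deg(g,V,0)=0$. Then some continuous function without zeros agrees with $g$ outside a compact subset of $V$.*

*Proof.* Hopf's extension theorem [10, Chap. 5] states that a map of degree zero from the boundary of a compact connected oriented $k$-manifold into $R^k\setminus\{0\}$ extends to the manifold. If $V$ does not meet $\partial Q$, apply it to such a manifold in $V$ whose interior contains all zeros.

Otherwise glue two copies of $V$ along $V\cap\partial Q$. The result is a connected open subset of a $k$-sphere. The doubled map has degree zero, since it is invariant under an orientation-reversing involution. Apply the same argument there and restrict to one copy. □

**Lemma 2.2** *Let $h$ be proper, and let $d(h,C)=0$ for every inner component $C$ of $Z$. Then some admissible function has no solution in $[x]$.*

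*Proof.* 1) *Preliminaries.* For $\alpha\subset N$, let $\bar\alpha=N\setminus\alpha$ and

$$O_\alpha=\{z:z_\alpha>0,\ z_{\bar\alpha}<0\},\qquad Q_\alpha=\{y\in[x]:y_{\bar\alpha}=0\}.$$

A *chamber* is a component of some $Z\cap O_\alpha$. There are finitely many chambers, and each has $|\alpha|\ge2$. The projection $z\mapsto z_+$ maps $Z\cap O_\alpha$ onto

$$\Sigma_\alpha=\{y\in Q_\alpha: y_\alpha>0,\ \ell_\alpha(y)<0,\ u(y)>0\}.$$

It is open and has convex fibres. So the chambers in $O_\alpha$ correspond to the components of $\Sigma_\alpha$. A chamber is inner exactly when its projection misses the relative boundary $\partial Q_\alpha$.

Call a proper $h$ *clean* if all zeros of $H_h$ lie in chambers. The zeros in each chamber $W$ then form a compact set, and for inner $W$ they have a degree $d(h,W)$. A sufficiently small perturbation preserves cleanliness and these degrees. It also creates no zero in a chamber that had none.

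Call a proper $h$ *generic* if, for every $\alpha\neq\emptyset$, the function $h_\alpha$ has finitely many zeros on $Q_\alpha$ and none on $\partial Q_\alpha$. A generic function is clean. Indeed, a solution with support $\alpha$ and $h_j=0$ for some $j\notin\alpha$ would be a zero of $h_{\alpha\cup\{j\}}$ on $\partial Q_{\alpha\cup\{j\}}$.

By Sard's theorem, a close polynomial approximation of $h$ becomes generic after adding almost any small constant vector. We make such a perturbation before each of the following operations.

2) *Transferring degree.* Two chambers $W\subset O_\alpha$ and $W'\subset O_\beta$, where $\beta=\alpha\cup\{j\}$ and $j\notin\alpha$, are *neighbours* if their closures share a point $p\in Z\cap\operatorname{int}\Omega$ whose only zero component is $p_j$. Let $\sigma=\pm1$. We show how to add zeros of degree $\sigma$ in $W$ and of degree $-\sigma$ in $W'$, and no others.

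Move $p$ slightly, keeping $p_j=0$, so that $h_\alpha(y^*)\ne0$ at $y^*=p_+$. Choose a small convex neighbourhood $U\subset[x]$ of $y^*$, relatively open in $R^n_+$, on whose closure

$$y_\alpha>0,\qquad h_\alpha\ne0,\qquad \ell_\beta<0,\qquad u>0.$$

The parts of $Z\cap O_\alpha$ and $Z\cap O_\beta$ above $U$ are connected, so they lie in $W$ and $W'$.

Using cut-off functions and successively smaller neighbourhoods $U\supset U_1\supset U_2$ of $y^*$, make three changes that keep $h$ strict.

- Change $h_{\bar\alpha}$ inside $U$ so that $h_j<0$ and $h_{\bar\beta}>0$ on $U_1$. No solution arises, because $h_\alpha\ne0$.
- Change $h_\alpha$ inside $U_1$ so that $h_\alpha(y)=\operatorname{diag}(\sigma,1,\dots,1)(y_\alpha-y^*_\alpha)$ on $U_2$. No solution arises, because $h_j<0$.
- Change $h_j$ inside $U_2$ so that $h_j(y^*)>0$.

Every new solution lies in $U_2$ and satisfies $y_\alpha=y_\alpha^*$ and $y_{\bar\beta}=0$. One of them is $y^*$, which gives a zero of local degree $\sigma$ in $W$. The others have $y_j>0$ and give zeros in $W'$.

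The changes have compact support in $U$, and originally there were no zeros above $U$. So the new zeros have total degree $0$, and those in $W'$ have degree $-\sigma$. The new function is clean.

For a component $C$ of $Z$, the open set $C\cap\operatorname{int}\Omega$ is connected. It remains connected after removing the coordinate subspaces of codimension two. Hence the neighbour graph of the chambers in $C$ is connected.

Choose a spanning tree of this graph. If $C$ is not inner, it contains a chamber that is not inner, and we take that chamber as the root. Transfer degree from the leaves towards the root until every inner chamber other than the root has degree zero. If $C$ is inner, the root then has degree $d(h,C)=0$. Thus we may assume that all inner chambers have degree zero.

3) *Emptying a chamber.* Let $W\subset O_\alpha$ be a chamber. Remove from its projection the finitely many zeros of $h_\alpha$ that are not solutions. The remaining set $V$ is connected, since $|\alpha|\ge2$.

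The zeros of $h_\alpha$ in $V$ correspond to the zeros of $H_h$ in $W$. They have the same local degrees, because on $O_\alpha$

$$H_h(z)=\big(h_\alpha(z_\alpha,0),\ h_{\bar\alpha}(z_\alpha,0)+z_{\bar\alpha}\big).$$

Lemma 2.1 gives a function $g$ without zeros on $V$ that equals $h_\alpha$ outside a compact set $K\subset V$. We may assume that $\ell_\alpha<g<u_\alpha$. To achieve this, use $\ell_\alpha<0<u_\alpha$: multiply $g$ by a continuous factor in $(0,1]$ that is small on $K$ and equals one outside a larger compact subset of $V$, and enlarge $K$ to that subset.

On the compact set

$$K_0=\{y\in K: h_i(y)\le0\text{ for some }i\in\bar\alpha\}$$

we have $h_\alpha\ne0$, $y_\alpha>0$ and $u>0$. Increase $h_{\bar\alpha}$ in a neighbourhood of $K_0$ where these relations persist, keeping it strict, until it is positive on $K_0$. This does not affect the solutions.

Now $h_{\bar\alpha}>0$ on a relatively open neighbourhood $U$ of $K$ in $[x]$. We take $U$ so that its closure contains no solution from another chamber. By Tietze's theorem, we can change $h_\alpha$ inside $U$, keeping it strict, so that it equals $g$ on $K$ and is unchanged on $Q_\alpha\setminus K$.

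A solution in $U$ must lie in $Q_\alpha$, since $h_{\bar\alpha}>0$. Thus the zeros in $W$ have disappeared, no new zero has arisen, and $h$ is unchanged near the other solutions. Treating the chambers one after another proves the lemma. □

It remains to deal with $E$. For $j\in N$, let

$$I_j=\{y\in[x]: y_i=0\text{ and }\ell_i(y)\ge0\text{ for all }i\ne j\}.$$

Since $\ell$ is concave, $I_j$ is a possibly empty segment of the $j$th axis. Choose $\kappa\ge0$ such that $\ell_j(y)+\kappa y_j>0$ on $I_j$ whenever $0\notin I_j$. For $J\subset N$, define the admissible function

$$h^J_i(y)=\begin{cases}\min(u_i(y),\ \ell_i(y)+\kappa y_i),& i\in J,\\ \ell_i(y),& i\notin J.\end{cases}$$

**Theorem 2.1** *Thick data with $\min(x,q)\ne0$ are slope-conclusive if and only if, for every $J\subset N$, either $h^J$ has a solution in $E$, or $d(h^J,C)\neq0$ for some inner component $C$ of $Z$.*

*If $E=\emptyset$, this means that $d(m,C)\ne0$ for some inner component $C$.*

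*Proof.* If the condition fails for $J$, apply Lemma 2.2 to $h^J_\varepsilon$.

Conversely, let $f$ be admissible without a solution. For small $\rho>0$, put

$$h_i=f_i+(1-y_i/\rho)_+(\ell_i-f_i).$$

We claim that no function on the segment from $f$ to $h$ has a solution in $E$. At a point of the $j$th axis with $y_j\ge\rho$, the $j$th component is unchanged and the others are lowered. A solution there would therefore be a solution for $f$. For small $\rho$, the remaining points of $E$ occur only if $0\in[x]$, and they lie near $0$. There some component of $f$ is negative, and it stays negative. This proves the claim.

The function $h$ satisfies

$$h_i(y)=\ell_i(y)\quad\text{whenever }y_i=0. \tag{2.3}$$

For any function with this property, the solutions in $E$ are the zeros of its $j$th component on $I_j$, $j\in N$, together with the origin if $0\in[x]$ and $\ell(0)\ge0$. Hence $h_j$ has a constant nonzero sign on each nonempty $I_j$, and this sign is negative if $0\in I_j$.

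Let $J$ be the set of indices for which the sign is positive. Then $h^J$ satisfies (2.3) and has the same signs on the segments $I_j$. So no function on the segment from $h$ to $h^J$ has a solution in $E$. It follows that $d(h^J,C)=d(f,C)=0$ for every inner $C$, and the condition fails.

If $E=\emptyset$, linear homotopy gives $d(h^J,C)=d(m,C)$ for all $J$. □

The next example shows that one cannot simply include the points above $E$ in $Z$ and test the degrees of $m$.

*Example 2.1* Let $[x]=[0,3]\times[0,\frac14]^6$ and

$$m_1=2(y_2+y_3+y_5+y_6)-3(y_4+y_7),$$

$$m_i=y_1-1-y_i\quad(i=2,3,4),\qquad m_i=2-y_1-y_i\quad(i=5,6,7).$$

The solutions for $m$ form the segment from $e_1$ to $2e_1$, where $e_1$ is the first unit vector.

Put $(c_2,c_3,c_4)=(2,2,-3)$ and $c(T)=\sum_{i\in T}c_i$. For small $\varepsilon>0$, the solutions for $m\pm\varepsilon e_1$ near $e_1$ correspond to the sets $T\subset\{2,3,4\}$ with $\pm c(T)<0$. Their local degrees are $(-1)^{|T|}\operatorname{sign}c(T)$. These add up to $-1$ for the upper sign and to $-2$ for the lower sign. The remaining solutions lie near $2e_1$, and the corresponding sums are $1$ and $2$. Thus the segment has degree zero.

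Nevertheless, every $f$ close to $m$ has a solution. If $f_1(\frac32e_1)=0$, then $\frac32e_1$ is one. Otherwise the linear homotopy from $f$ to $m\pm\varepsilon e_1$, with the sign of $f_1(\frac32e_1)$, gives no zero of the normal map on $\partial\Omega$ or on $z_1=\frac32$. So $H_f$ has degree $-1$ or $-2$ in $z_1<\frac32$.

## 3 Conclusive derivative data

For nondegenerate derivative data, an admissible function without a solution can be described by $2^n$ of its values.

**Theorem 3.1** *Nondegenerate data fail to be derivative-conclusive if and only if there are vectors $y^\alpha,q^\alpha\in R^n$, $\alpha\subset N$, such that*

1. *$y^\alpha_i=0$ for $i\notin\alpha$, and $q^\alpha_i=0$ for $i\in\alpha$;*
2. *for every $\alpha$, either $y^\alpha\notin[x]$ or $q^\alpha$ has a negative component;*
3. *any two pairs $(y',q')$, $(y'',q'')$ among $(x,q)$ and the $(y^\alpha,q^\alpha)$ satisfy*
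$$|q'-q''-M(y'-y'')|\le R|y'-y''|.$$

*Proof.* A function $f$ satisfying (1.3) on a subset of $R^n$ extends to $R^n$ with the same property. Indeed, put $g=f-m$ and use McShane's formula [14]

$$g_i(y)=\inf_{y'}\big\{g_i(y')+(R|y-y'|)_i\big\},$$

where $y'$ ranges over the subset.

Let $f$ satisfy (1.3) on $R^n$. For any $y,y'$ we have $f(y)-f(y')=S(y-y')$ with some $S\in[S]$. The principal submatrices of the matrices in $[S]$ have uniformly bounded inverses. Hence $y_\alpha\mapsto f_\alpha(y_\alpha,0)$ is injective with a Lipschitz inverse. Its image is closed, and it is open by invariance of domain. So this map is bijective.

Consequently, for each $\alpha$ exactly one pair $(y^\alpha,f(y^\alpha))$ satisfies condition 1. The solutions in $[x]$ are exactly those $y^\alpha$ that violate condition 2.

If an admissible function has no solution, extend it and take these pairs. Conversely, given pairs satisfying conditions 1–3, extend the function that they define. Its restriction to $[x]$ is admissible and has no solution. □

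## 4 Algorithms and lower bounds

From now on the data are rational. Theorem 2.1 gives the following test.

**Algorithm 1** Let thick data be given.

- If $\min(x,q)=0$, accept. Otherwise form (2.1).
- For each $J$ such that $h^J$ has no solution in $E$, compute $d(h^J,C)$ for all inner components $C$ of $Z$. If all these degrees vanish, reject.
- If no $J$ leads to rejection, accept.

To describe piecewise linear functions we use *programs*. A program with input $v$ consists of *gates*

$$w_j=\big(L_j(v,w_1,\dots,w_{j-1})\big)_+,\qquad j=1,\dots,p,$$

and an output $O(v,w)$, where $L_j$ and $O$ are rational affine functions. Since $\max(a,b)=a+(b-a)_+$, an expression built from affine operations, maxima and minima has a program of polynomial size.

**Proposition 4.1** *Algorithm 1 can be carried out in polynomial space.*

*Proof.* We run through the sets $J$ one at a time. Finding $\kappa$, testing for a solution in $E$ and choosing $\varepsilon$ in (2.2) are piecewise linear problems on at most $n$ segments. They yield numbers of polynomial length.

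Take a program computing $G=H_{h^J_\varepsilon}$ and the functions in the inequalities that define $Z$ and $\Omega$. Prescribe a sign from $\{-,0,+\}$ for each of these functions, each $z_i$ and each gate argument. This partitions $R^n$ into relatively open convex *cells*. Each cell has a linear description of polynomial length, and $G$ is affine on it.

The set $Z$ is a union of cells. Join two of them if one meets the closure of the other, which can be tested by linear programming. The components of this graph give the components of $Z$. By Savitch's theorem [20], reachability in it is decidable in polynomial space. So we can enumerate the cells of a component $C$ and decide whether $C$ is inner.

If a cell has dimension less than $n$, or $G$ is singular on it, its image lies in a hyperplane with coefficients of polynomial length. By the usual bound on the nonzero roots of a polynomial, there is a computable $\theta_0>0$ of polynomial length such that $b(\theta)=(\theta,\theta^2,\dots,\theta^n)$ avoids all these hyperplanes for $0<\theta\le\theta_0$.

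For inner $C$, the boundary $\partial C$ is covered by cells of dimension less than $n$, and $0\notin G(\partial C)$. Thus

$$d(h^J,C)=\deg(G,C,b(\theta_0)).$$

This is the sum of $\operatorname{sign}\det G'$ over the cells of $C$ that contain a preimage of $b(\theta_0)$. The sum can be accumulated in polynomial space. □

For the lower bounds we embed programs in complementarity problems, a familiar device [13,15]. The component of $m$ paired with a variable will be called its *row*. We use three constructions.

- A *free variable* has an arbitrary compact range, and its row is required to vanish. Translating its range into $(0,\infty)$ turns this into a complementarity condition.
- A gate $w_j$ has the row $w_j-L_j$, so that complementarity means $w_j=(L_j)_+$. Its range starts at zero and extends at least one beyond its largest possible value.
- A *test variable* $\tau\in[0,1]$ for a scalar output $O$ has the row $O-\tau$. Its complementarity condition can be met exactly when $O\ge0$, and then by $\tau=0$.

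Write $w(v,\zeta)$ for the gate values when each $L_j$ is replaced by $L_j+\zeta_j$. A common Lipschitz constant $\Lambda\ge1$ of $w(v,\zeta)$ and $O(v,w(v,\zeta))$ can be computed in polynomial time.

The first reduction starts from the following problem. Given a 3-CNF formula and two satisfying assignments $s\ne t$, decide whether they are *connected* by a sequence of satisfying assignments in which one variable changes at each step. This problem is PSPACE-complete [9].

**Lemma 4.1** *Fix an integer $\gamma\ge1$. From such a formula and $s,t$, one can compute in polynomial time thick nondegenerate data with the following property. If $s$ and $t$ are connected, the data are not slope-conclusive. Otherwise they are slope-conclusive, even with $\gamma R$ in place of $R$.*

*Proof.* We may assume that there are $k\ge2$ variables, that $s=0$ and $t_1=1$, and that there is at least one clause and no tautological clause.

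1) *The function $G$.* Give a literal the cost $|v_i-\sigma|$, where $\sigma\in\{0,1\}$ is the value that makes it true. The cost of a clause is the least cost of its literals. Let $\varphi(v)$ be the maximum of the clause costs and of all numbers $-v_i$ and $v_i-1$.

The zero set $K$ of $\varphi$ is a union of faces of $[0,1]^k$. Its vertices are the satisfying assignments, and it contains every edge of the cube between two of them. Thus $s$ and $t$ are connected exactly when they lie in the same component of $K$. Distinct components have distance at least one. Rounding the coordinates near $0$ and $1$ shows that

$$\varphi(v)<\tfrac14\ \Longrightarrow\ \operatorname{dist}(v,K)<\tfrac14. \tag{4.1}$$

Put

$$g_1(v)=|v_1-\tfrac12|-\tfrac12,\qquad g_i(v)=v_i-t_iv_1\quad(i=2,\dots,k).$$

The zeros of $g$ are $s$ and $t$, with local degrees $-1$ and $1$. Moreover,

$$\|g(v)\|<\tfrac18\ \Longrightarrow\ \operatorname{dist}(v,\{s,t\})<\tfrac14. \tag{4.2}$$

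With one more input $v_0$, define

$$G_0=v_0,\qquad G_i=\max(-\varphi,\min(g_i,\varphi))\quad(i=1,\dots,k).$$

Take a program for $G$ with $O_0=v_0$. Let $v_0,\dots,v_k\in[-1,2]$ be free variables with rows $O_0,\dots,O_k$, and add the gates. This defines a box $[x]$ and an affine function $m^0$.

2) *If $s$ and $t$ are not connected, every continuous $f$ with $\|f-m^0\|\le\delta_0=1/(32\Lambda)$ has a solution.*

Let $U$ be the product of $(-1,1)$ and the open $\frac14$-neighbourhood of the component of $s$ in $K$. By (4.1) and (4.2), $\|G\|\ge\frac18$ on $\partial U$. Linear homotopy to $(v_0,g)$ gives $\deg(G,U,0)=-1$.

Write $\bar v=(v_0,v)$ and $f-m^0=(a,b)$, where $b$ belongs to the gates. For $\bar v\in\overline U$ and $\|\zeta\|\le2\delta_0$, consider

$$(\bar v,\zeta)\mapsto\big(O(\bar v,w)+a(\bar v,w),\ \zeta+b(\bar v,w)\big),\qquad w=w(\bar v,\zeta).$$

This map differs from $(G(\bar v),\zeta)$ by at most $2\Lambda\delta_0+\delta_0<\frac18$ in the first part, and by at most $\delta_0$ in the second. So it has degree $-1$ and has a zero. At a zero, the rows of $f$ belonging to the free variables vanish, and $w_j=(L_j-b_j)_+$. Hence $(\bar v,w)$ is a solution for $f$.

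3) *If $s$ and $t$ are connected, then for every $\delta>0$ some continuous $\tilde f$ with $\|\tilde f-m^0\|\le2\delta$ has no solution.*

The component $V$ of $\{\varphi<\delta\}$ containing $s$ and $t$ is bounded, and $\deg(g,V,0)=0$. By Lemma 2.1, some continuous $\tilde g$ without zeros equals $g$ outside $V$.

Define $\tilde G$ like $G$, using $\tilde g$ and $\max(\varphi,\delta)$ in place of $g$ and $\varphi$. Then $\tilde G$ has no zero, and $\|\tilde G-G\|\le2\delta$. Take $\tilde f=m^0+(\tilde G-G,0)$.

4) *The data.* Let $\delta=\delta_0/(11\gamma)$ and $m(y)=m^0(y)+\eta y$. Each principal minor of the matrix $M$ of $m$ is a monic polynomial in $\eta$ with coefficients of polynomial length. So we can choose $\eta>0$ of polynomial length such that none of them vanishes and $\|m-m^0\|\le\delta$ on $[x]$.

Let $x$ be a vertex of $[x]$ with $v_0=2$, and let $q=m(x)$. Give $R$ the entries $3\delta$ in the column of $v_0$, and $\eta'$ elsewhere.

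For $\eta'=0$, every matrix in $[S]$ has first row $(c,0,\dots,0)$ with $c\ge\frac12$, and its remaining diagonal block is that of $M$. Its principal minors are therefore bounded away from zero by a number of polynomial length. Hence we can choose $\eta'>0$ of polynomial length so that the data are nondegenerate and $R|y-x|\le10\delta e$ on $[x]$.

Every function admissible for $\gamma R$ is within $11\gamma\delta=\delta_0$ of $m^0$. So part 2) applies if $s$ and $t$ are not connected.

If they are connected, put

$$f=m+\min(1,2-v_0)(\tilde f-m).$$

This function satisfies (1.2). Its first component is a positive multiple of $v_0$, and $f=\tilde f$ where $v_0=0$. Thus it has no solution. □

**Theorem 4.1** *Deciding whether thick data are slope-conclusive is PSPACE-complete. This remains true for thick nondegenerate data.*

*Proof.* Combine Theorem 2.1, Proposition 4.1 and Lemma 4.1, and recall that PSPACE is closed under complements. □

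The second reduction starts from *dependency quantified Boolean formulas*. An instance consists of a CNF formula in variables $\xi_1,\dots,\xi_k,\omega_1,\dots,\omega_\nu$ and sets $D_1,\dots,D_\nu\subset\{1,\dots,k\}$. It is *true* if there are Boolean functions $\omega_j=\omega_j(\xi_{D_j})$ that satisfy the formula for all $\xi\in\{0,1\}^k$. Deciding this is NEXP-complete [18]. The restriction to CNF is harmless, since auxiliary variables may depend on all of $\xi$.

**Lemma 4.2** *Fix an integer $\gamma\ge1$. From such an instance, one can compute in polynomial time $[x],x,q,M$, a diagonal matrix $R^0\ge0$ and a positive matrix $R^1\ge R^0$ with the following properties. The data with radius $R^1$ are nondegenerate. If the instance is true, the data with radius $R^0$ are not derivative-conclusive. Otherwise the data with radius $\gamma R^1$ are derivative-conclusive.*

*Proof.* 1) *The data.* Put

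$$\lambda_j(\xi)=3+\sum_{i\in D_j}2^{i-1}\xi_i,\qquad B=2^{k+1}+3,\qquad\delta=\frac1{2\gamma B}.$$

For Boolean $\xi$, the integer $\lambda_j(\xi)$ encodes $\xi_{D_j}$.

Introduce variables $\xi_i\in[0,2]$ with rows $1-\xi_i$. Their complementarity conditions say that $\xi_i\in\{0,1\}$. Introduce also $v_j\in[1,B]$ with rows $v_j-\lambda_j(\xi)$.

Assign the value $\xi_i-\frac12$ to the literal $\xi_i$, and the value $(\lambda_j(\xi)-v_j)/\delta$ to the literal $\omega_j$. Negated literals get the opposite values. Let $\psi(\xi,v)$ be the minimum, over all clauses, of the largest value of a literal in the clause. Add the gates of a program for $\frac18-\psi$, and a test variable $\tau$ for its output.

This defines $[x]$ and $m$. Let $x$ be the lower vertex of $[x]$, and let $q=m(x)$. The matrix $R^0$ has the diagonal entry $\delta$ at each $v_j$ and is zero elsewhere. Put $R^1=R^0+\eta ee^{\mathrm T}$, with $0<\eta\le\delta$ to be chosen.

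In the order $\xi,v,w,\tau$, the matrices in $[M-R^0,M+R^0]$ are lower triangular, with diagonal entries of modulus at least $\frac12$. So the data with radius $R^1$ are nondegenerate whenever $\eta$ is below a computable bound of polynomial length.

2) *Suppose that the instance is true.* Choose functions $g_j$ on $[1,B]$ with Lipschitz constant $\delta$, with $g_j(1)=0$ and $|g_j|\le\delta/4$, as follows. For Boolean $\xi$, within distance $\frac14$ of $\lambda_j(\xi)$, let $g_j=\delta/4$ if $\omega_j(\xi_{D_j})$ is true and $g_j=-\delta/4$ otherwise. Interpolate linearly in the gaps, and continue by a constant after the last interval.

Add $g_j(v_j)$ to the row of $v_j$. The resulting function is admissible for $R^0$. At a solution, $\xi$ would be Boolean and $\lambda_j(\xi)-v_j=g_j(v_j)$. In particular $|\lambda_j(\xi)-v_j|\le\frac14$, so every true literal would have value at least $\frac14$. Hence $\psi\ge\frac14$, and the row of $\tau$ would be negative. There is no solution.

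3) *Suppose that the instance is false.* Let $f$ be admissible for $\gamma R^1$. Let $g_j(v_j)$ be the component of $f-m$ belonging to $v_j$, with all other variables fixed as in $x$. It has Lipschitz constant $2\gamma\delta=1/B$, and $|g_j|\le1$.

Let $f^0$ be obtained from $m$ by adding these functions to the rows of the $v_j$. By (1.3),

$$\|f-f^0\|\le\gamma\eta\Delta, \tag{4.3}$$

where $\Delta$ is the sum of the side lengths of $[x]$.

For $\lambda\in[2,B-1]$, the contraction principle gives a unique $V_j(\lambda)\in[1,B]$ with $V_j+g_j(V_j)=\lambda$. The function $V_j$ has Lipschitz constant $2$.

Declare $\omega_j(\xi_{D_j})$ true when $V_j(\lambda_j(\xi))\le\lambda_j(\xi)$. Since the instance is false, some Boolean $\xi^*$ falsifies a clause. Hence $\psi\le0$ at $\xi=\xi^*$, $v_j=V_j(\lambda_j(\xi^*))$.

For a small vector $c=(c^\xi,c^v,c^w,c^\tau)$, define $Y(c)=(\xi,v,w,\tau)$ by

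$$\xi_i=\xi_i^*(1+c_i^\xi),\quad v_j=V_j(\lambda_j(\xi)-c^v_j),\quad w=w((\xi,v),-c^w),\quad\tau=0.$$

The map $Y$ has a Lipschitz constant of polynomial length that does not depend on $f$ or $\xi^*$. At $Y(0)$, the row of $\tau$ is at least $\frac18$. So we can compute $\varepsilon\in(0,1]$, independent of $f$ and $\eta$, such that $Y(c)$ lies in $[x]$ and is a solution for $f^0+c$ whenever $\|c\|\le\varepsilon$.

Choose $\eta$ so that also $\gamma\eta\Delta\le\varepsilon$. By (4.3) and Brouwer's theorem, $c\mapsto(f-f^0)(Y(c))$ has a fixed point in $\|c\|\le\varepsilon$. For this $c$, the vector $Y(c)$ is a solution for $f$. □

**Theorem 4.2** *Deciding whether nondegenerate data are derivative-conclusive is coNEXP-complete. This remains true if the data are also required to be thick, or if $R$ is required to be diagonal.*

*Proof.* In Theorem 3.1, guess one violated inequality for each $\alpha$ in condition 2, and the signs of all coordinate differences in condition 3. What remains is a system of linear equations and strict and nonstrict linear inequalities of exponential size. Its feasibility can be decided in time polynomial in that size. Thus inconclusiveness is in NEXP, and enumerating the guesses gives an optimal test.

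Decreasing $R$ preserves conclusiveness. Hence Lemma 4.2 proves hardness both with $R=R^1$ and with $R=R^0$. □

Call a correct test *$\gamma$-optimal* if it accepts all data that remain conclusive when $R$ is replaced by $\gamma R$.

**Corollary 4.1** *Fix $\gamma\ge1$, and consider thick nondegenerate data. A $\gamma$-optimal slope test cannot run in polynomial time unless $\mathrm P=\mathrm{PSPACE}$. There is a $c>0$ such that no $\gamma$-optimal derivative test runs in time $O(2^{L^c})$, where $L$ is the input length.*

*Proof.* We may increase $\gamma$ to an integer. The tests then distinguish the two cases of Lemmas 4.1 and 4.2, respectively. For the second assertion, use $\mathrm{EXP}\subset\mathrm{coNEXP}$ and the time hierarchy theorem. □

*Remark 4.1* Multiplying $[x]$, $x$ and $q$ by the same positive number does not affect conclusiveness. The lower bounds therefore hold for boxes and residuals below any prescribed tolerance.

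## 5 Data without an optimal test

We now show that the assumptions of Theorems 4.1 and 4.2 cannot be omitted.

For slopes we use a consequence of [6, Theorem 1.3]. Let $K$ be a finite simplicial complex, and let $P:K\to R^3$ be affine on each simplex, with rational values at the vertices. It is undecidable whether every continuous $\tilde P$ with $\|\tilde P-P\|\le1$ has a zero.

**Proposition 5.1** *Slope-conclusiveness is undecidable, even if $R$ has only three nonzero entries.*

*Proof.* Realize $K$ as a subcomplex of a standard simplex in $[0,1]^k$. Then $P$ is the restriction of a linear map. Any finite union of rational polyhedra has the form $\{\psi\ge0\}$, where $\psi$ is a maximum of minima of affine functions. Choose such a $\psi$ for $K$.

Take free variables $v\in[0,1]^k$ with zero rows, and gates and a test variable for $\psi$. Add free variables $\xi\in[0,1]^3$ with rows $P(v)$, and a free variable $v_0\in[0,1]$ with row $v_0$. Let $x$ have $v_0=1$, and let $q=m(x)$. The only nonzero entries of $R$ are ones in the rows of $\xi$ and the column of $v_0$.

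For admissible $f$, restrict the rows of $\xi$ to the points with $v\in K$, $w=w(v,0)$, $\xi=0$ and $\tau=v_0=0$. This gives a function $\tilde P$ within distance one of $P$. Each of its zeros gives a solution for $f$.

Conversely, suppose that some such $\tilde P$ has no zero. Extend $\tilde P-P$ to a continuous map $[0,1]^k\to[-1,1]^3$, multiply it by $1-v_0$, and add it to the rows of $\xi$. The resulting function is admissible and has no solution. □

For derivatives, three unknown functions of one variable each are enough.

**Theorem 5.1** *Derivative-conclusiveness is undecidable, even if $R$ is diagonal and has only three nonzero entries.*

*Proof.* It is undecidable whether a two-counter machine halts when started with empty counters [16]. In each nonhalting state, the machine either increments a counter, or tests a counter and decrements it if it is positive.

1) *A system of inequalities.* Encode counter values $a,b$ by $t=2^{-a}3^{-b}$, and name the counters by the primes $p=2,3$. For nonempty $A\subset\{2,3\}$, let $T_A$ be the set of reciprocals of the positive integers whose prime factors lie in $A$. Counter $p$ is positive exactly when $pt\in T_{\{2,3\}}$. It is zero exactly when $t\in T_{\{2,3\}\setminus\{p\}}$.

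Number the states and the three sets $A$ by $1,\dots,\nu$. For an object $o$ with number $j$ and for $t\in[0,1]$, write $\langle o,t\rangle=2j+t$. These points form the *block* of $o$.

Consider the following conditions on functions $\phi_1,\phi_2,\phi_3$ on $[0,2\nu+1]$. They are required for all $t$ for which the arguments are defined.

(a) $\phi_3<\phi_1$ and $\phi_3<\phi_2$ on every block.

(b) For every $A$, we have $\phi_3\langle A,1\rangle>0$, and for $p\in A$,
$$\phi_2\langle A,t\rangle\ge0\ \Longrightarrow\ \phi_3\langle A,t/p\rangle>0.$$

(c) $\phi_3\langle s_0,1\rangle>0$ for the initial state $s_0$.

(d) If state $s$ increments counter $p$ and leads to $s'$, then
$$\phi_3\langle s',t/p\rangle>2\phi_1\langle s,t\rangle.$$

(e) If state $s$ tests counter $p$, leading to $s'$ after a decrement and to $s''$ otherwise, then
$$\phi_2\langle\{2,3\},pt\rangle\ge0\ \Longrightarrow\ \phi_3\langle s',pt\rangle>2\phi_1\langle s,t\rangle,$$
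$$\phi_2\langle\{2,3\}\setminus\{p\},t\rangle\ge0\ \Longrightarrow\ \phi_3\langle s'',t\rangle>2\phi_1\langle s,t\rangle.$$

We claim that Lipschitz functions satisfying (a)–(e) exist if and only if the machine halts. Let $c_k=\langle s_k,t_k\rangle$ encode its configuration after $k$ steps.

2) *The conditions force halting.* By (a) and (b), $\phi_2\langle A,t\rangle>0$ for all $t\in T_A$. Hence (a), (d) and (e) give $\phi_3(c_{k+1})>2\phi_3(c_k)$ at every step. Since $\phi_3(c_0)>0$ and $\phi_3$ is bounded, the computation is finite.

3) *Halting gives such functions.* Let the computation end at step $k^*$. The sets $T_A$ accumulate only at zero. Choose $\varepsilon\in(0,1)$ so that, for every $A$ and $k\le k^*$, each of $t_k,2t_k,3t_k$ either belongs to $T_A$ or has distance greater than $4\varepsilon$ from it.

On the blocks of the sets $A$, put

$$\phi\langle A,t\rangle=\varepsilon-\operatorname{dist}(t,T_A).$$

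On the blocks of the states, put

$$\phi(c)=\max\Big\{-1,\ \max_{0\le k\le k^*}\big(3^k-\Gamma(2/3)^k|c-c_k|\big)\Big\}.$$

Here $\Gamma$ is so large that the $k$th term can exceed $-1$ only if $|c-c_k|\le\varepsilon$.

We verify (b)–(e) for $\phi_1=\phi_2=\phi_3=\phi$. Condition (c) is clear. Condition (b) follows from $1\in T_A$ and $T_A/p\subset T_A$.

Consider a required inequality $\phi(c')>2\phi(c)$ in (d) or (e), assuming its premise in case (e). If $\phi(c)=-1$, it holds because $\phi(c')\ge-1$.

Otherwise $\phi(c)$ is attained by some term $k$, and $|c-c_k|\le\varepsilon$. Then $c$ and $c_k$ lie in the block of the same nonhalting state, so $k<k^*$. In case (e), the premise and the choice of $\varepsilon$ show that the machine takes the branch under consideration at step $k$. Thus $|c'-c_{k+1}|\le3|c-c_k|$, and

$$\phi(c')\ge3^{k+1}-2\Gamma(2/3)^k|c-c_k|>2\phi(c).$$

Each of (b)–(e) says that a continuous function is positive on a compact set. So these conditions persist when a small positive constant is subtracted from $\phi_3$, and then (a) holds too. Extend the functions linearly across the gaps, with $\phi_i(0)=0$. This proves the claim. The conditions are invariant under a common positive scaling, so the Lipschitz constants may be taken to be at most one.

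4) *The data.* Each individual condition involves each $\phi_i$ at no more than one argument $v_i$. Its violation is described by nonstrict linear inequalities in $v$ and $\omega=(\phi_1(v_1),\phi_2(v_2),\phi_3(v_3))$. We can therefore construct a program $\psi(v,\omega)$ such that some condition is violated exactly when

$$\psi\big(v,\phi_1(v_1),\phi_2(v_2),\phi_3(v_3)\big)\ge0\quad\text{for some }v. \tag{5.1}$$

Take free variables $v_i\in[0,2\nu+1]$ with rows $-\omega_i$, and free variables $\omega_i\in[-2\nu-1,2\nu+1]$ with zero rows. Add gates and a test variable for $\psi$. Let $x$ have $v=0$, and let $q=m(x)$. The only nonzero entries of $R$ are diagonal ones at $v_1,v_2,v_3$.

The derivative-admissible functions are exactly those obtained by adding $\phi_i(v_i)$ to the row of $v_i$, where $\phi_i(0)=0$ and $\phi_i$ has Lipschitz constant at most one. Such a function has a solution in $[x]$ exactly when (5.1) holds. Hence the data are derivative-conclusive if and only if the machine does not halt. □

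## References

1. G. E. Alefeld, X. Chen, F. A. Potra, Numerical validation of solutions of linear complementarity problems. Numer. Math. **83**, 1–23 (1999)
2. G. E. Alefeld, X. Chen, F. A. Potra, Numerical validation of solutions of complementarity problems: The nonlinear case. Numer. Math. **92**, 1–16 (2002)
3. G. Alefeld, A. Frommer, G. Heindl, J. Mayer, On the existence theorems of Kantorovich, Miranda and Borsuk. Electron. Trans. Numer. Anal. **17**, 102–111 (2004)
4. G. Alefeld, Z. Wang, Verification of solutions for almost linear complementarity problems. Annals of the European Academy of Sciences (2005)
5. X. Chen, A verification method for solutions of nonsmooth equations. Computing **58**, 281–294 (1997)
6. P. Franek, M. Krčál, Robust satisfiability of systems of equations. J. ACM **62** (2015); theorem numbering as in arXiv:1402.0858
7. P. Franek, S. Ratschan, P. Zgliczynski, Quasi-decidability of a fragment of the first-order theory of real numbers. J. Automat. Reason. **57**, 157–185 (2016)
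8. P. W. Goldberg, C. H. Papadimitriou, R. Savani, The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions. ACM Trans. Econ. Comput. **1** (2013)
9. P. Gopalan, P. G. Kolaitis, E. Maneva, C. H. Papadimitriou, The connectivity of Boolean satisfiability: computational and structural dichotomies. SIAM J. Comput. **38**, 2330–2355 (2009)
10. M. W. Hirsch, Differential Topology, Springer-Verlag, New York, 1976
11. M. Hladík, Stability of the linear complementarity problem properties under interval uncertainty, arXiv:1908.07925 (2019)
12. J. Horáček, M. Hladík, M. Černý, Interval linear algebra and computational complexity, arXiv:1602.00349 (2016)
13. A. Kontogiannis, I. Panageas, V. Pollatos, J. Yan, Finding a positive index Nash equilibrium is PPADS-complete, arXiv:2609.23879 (2026)
14. E. J. McShane, Extension of range of functions. Bull. Amer. Math. Soc. **40**, 837–842 (1934)
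15. R. Mehta, Constant rank bimatrix games are PPAD-hard, in: Proc. 46th ACM Symposium on Theory of Computing, 2014, pp. 545–554
16. M. L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, Englewood Cliffs, 1967
17. B. O'Neill, Essential sets and fixed points. Amer. J. Math. **75**, 497–509 (1953)
18. G. Peterson, J. Reif, S. Azhar, Lower bounds for multiplayer noncooperative games of incomplete information. Comput. Math. Appl. **41**, 957–992 (2001)
19. S. M. Robinson, Normal maps induced by linear transformations. Math. Oper. Res. **17**, 691–714 (1992)
20. W. J. Savitch, Relationships between nondeterministic and deterministic tape complexities. J. Comput. System Sci. **4**, 177–192 (1970)
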